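# TT-Beam: Faithful Shapley Interactions beyond the $2^d$ Barrier via Pruned Tensor-Train Sweeps

Claude

*Autonomous unpublished manuscript*

## Abstract

The map from a game on $d$ features to its Faithful Shapley Interaction (FSI) scores is a Matrix Product Operator (MPO) of polynomial rank, but the known sweep for applying it reads all $2^d$ values of the game. We present **TT-Beam**, a sweep that samples its input instead. Our main theorem holds for every MPO with normalized rows, orthogonal or not, and every bounded black-box input. It finds all large entries of the product in time polynomial in $d$, the rank, the inverse accuracy and the number of non-negligible entries. For FSI we prove that this number is always small, and we determine the resulting complexity. All scores up to order $\ell$ can be computed to constant absolute error in time $2^{O(\ell)}\tilde O(d)$. Computing them to within a small constant fraction of their range costs $\exp(\Theta(\ell^2/d))$, up to factors polynomial in $d$. At that accuracy, polynomial time is possible if and only if $\ell=O(\sqrt{d\log d})$.

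## 1 Introduction

Shapley values [1] divide a prediction among single features. Interaction indices [2, 3] also score sets of features. The **Faithful Shapley Interaction (FSI)** index [4] takes as scores the coefficients of the best degree-$\ell$ surrogate under the Shapley kernel.

Two costs limit its use. Exact algorithms evaluate the model on all $2^d$ coalitions. Standard sampling algorithms avoid this, but still process each of the $\binom d\ell$ top-order scores. They estimate a given interaction cheaply and offer no comparably cheap way to find the interactions that matter.

Kim and Lee [5] showed that the FSI *operator* has Tensor-Train (TT) rank $O(\ell d)$, whatever the game. Their algorithm TT-FSI takes time $O(\ell^2d^3 2^d)$, and they name the need for the full value table as its limitation. This raises a question that reaches beyond FSI. Can low rank of the operator alone, with an unstructured input, remove the exponential cost?

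**Our Approach.** We show that it can. The sweep keeps a polynomial-size *beam* of output prefixes. The difficulty is to discard a prefix safely without examining its exponentially many completions. The Goldreich–Levin and Kushilevitz–Mansour algorithms [6, 7] do this for the Walsh basis by estimating the total energy of the completions. For a general MPO that energy can be exponentially large and consist entirely of negligible entries.

We compare the prefixes with one another instead. Low operator rank forces them close to a low-dimensional subspace, for every input. Most prefixes are therefore approximate combinations of the others. If such a prefix had a large completion, the same completion would be non-negligible for many other prefixes, and the output would not be sparse.

**Contributions.**

1. **A sparse transform for every MPO.** TT-Beam finds the large entries of an MPO–vector product in polynomial time whenever the product is approximately sparse (Theorem 1). This covers every linear symmetric interaction index at every order. It also gives sublinear-time sparse recovery for every flat orthogonal MPO.
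2. **FSI for every bounded game.** FSI obeys a Bessel inequality independent of $d$, so no sparsity assumption is needed. At any fixed order and accuracy, all scores are computed with $\tilde O(\log d)$ queries in $\tilde O(d)$ time (Theorem 11).
3. **Lower bounds.** The dependence on $\ell$ is optimal up to the constant in the exponent (Theorem 12). The gap between "large" and "negligible" in Theorem 1 must be polynomial in the rank unless $\mathrm{NP}=\mathrm{RP}$ (Proposition 13).

## 2 Background

We recall games (§2.1), FSI (§2.2) and Tensor-Trains (§2.3), and then fix the access model (§2.4).

### 2.1 Cooperative Games

A game is a function $v:2^{[d]}\to\mathbb R$. It is *bounded* if $|v|\le1$. We identify sets with bit strings. The Möbius transform and the discrete derivative are
$$a(v,S)=\sum_{T\subseteq S}(-1)^{|S|-|T|}v(T),\qquad \Delta_Sv(T)=\sum_{L\subseteq S}(-1)^{|S|-|L|}v(T\cup L).$$

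Write $q=1-p$ and $s=|S|$. Let $\mu_p$ include each feature independently with probability $p$. The functions $\phi^p_S(x)=\prod_{i\in S}(x_i-p)/\sqrt{pq}$ form an orthonormal basis of $L^2(\mu_p)$ [8]. Put $\hat v_p(S)=\mathbb E_{\mu_p}[v\phi_S^p]$. Then
$$D_S(p):=\sum_{T\supseteq S}a(v,T)p^{|T|-s}=\mathbb E_{T\sim\mu_p}\Delta_Sv(T\setminus S)=(pq)^{-s/2}\,\hat v_p(S),\tag{1}$$
as one checks on the monomials $\prod_{i\in T}x_i$.

### 2.2 Faithful Shapley Interactions

For $1\le s\le\ell\le d$, Tsai et al. [4] proved the closed form
$$E_S(v)=a(v,S)+(-1)^{\ell-s}\frac{s}{\ell+s}\binom\ell s\sum_{T\supset S,\ |T|>\ell}\frac{\binom{|T|-1}{\ell}}{\binom{|T|+\ell-1}{\ell+s}}\,a(v,T).\tag{2}$$
This is the only fact about FSI that we use. Scores of different sizes have different scales, so we define the **range**
$$\Lambda_s=\max\{|E_S(v)|:\ v\text{ bounded}\}.$$
It depends only on $d$, $\ell$ and $s$.

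### 2.3 Matrix Product Operators

An MPO of TT-rank at most $r$ [9] is a $2^d\times2^d$ matrix given by its cores:
$$M_{\sigma,x}=G^{(1)}[\sigma_1,x_1]\cdots G^{(d)}[\sigma_d,x_d].$$
Here $G^{(k)}[\sigma_k,x_k]$ is a real $r_{k-1}\times r_k$ matrix, with $r_0=r_d=1$ and $r_k\le r$.

### 2.4 Access Model

A vector $w\in\mathbb R^{2^d}$ is **accessible** if we can query $w(x)$, and can sample and evaluate a probability distribution $\mu$ with $w(x)^2\le\mu(x)$ for all $x$. In particular $\|w\|_2\le1$. Every bounded game gives an accessible vector $w=\sqrt\mu\,v$, for any such $\mu$ of our choice. Some condition of this kind is needed, since queries alone cannot quickly locate a hidden basis vector.

Outputs are lists of index–value pairs, and unlisted entries are zero. Time counts real arithmetic operations and random draws. A symmetric eigendecomposition is charged polynomial cost.

We use the median-of-means estimator [10]. If $Y$ takes values in a Euclidean space and $\mathbb E\|Y\|^2\le V$, then $O((1+V/\eta^2)\log(2/\delta))$ samples estimate $\mathbb EY$ within $\eta$ with probability $1-\delta$.

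## 3 Related Work

**Efficient Computation of Interactions.** SHAP-IQ [11] and SVARM-IQ [12] reuse samples across scores, but maintain each requested score separately. Proxy methods [13] extract the scores of a fitted model. Uribarri and Matakos [14] prove query lower bounds for exact deterministic computation.

SPEX [15] avoids enumerating interactions when the game has a sparse Walsh expansion. For general games, a good Walsh approximation in mean square does not control FSI. The game $\mathbf 1[1\in T,\ |T|\le d/3]$ has exponentially small norm under the uniform measure, yet feature 1 has Shapley value $\lfloor d/3\rfloor/d$.

**Sparse Transforms.** Large coefficients can be found in sublinear time for the Walsh basis [6, 7], biased product bases [16], the Fourier transform and Kronecker products of unitaries [17], and bounded orthonormal product bases [18]. Jacobi transforms are treated in [19] under a separation condition. Each result relies on orthogonality and on a particular form of the basis. Theorem 1 needs only low TT-rank. Our access model and Gram matrix estimator follow the importance sampling used for "computationally tractable" states in [17].

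**Tensor Networks.** Shapley values and interactions are tractable when the *model* is a Tensor-Train [20, 21].

The closest work to Theorem 1 is that of Bakshi et al. [22], who sweep over qubits while maintaining candidate product states. For a finite dictionary of product states with separated factors, their exponent grows like $\log(1/\varepsilon)$. They also learn matrix product states improperly by retaining leading Schmidt directions. We use that truncation idea in the analysis of Lemma 3.

Chertkov et al. [23] run an energy-based beam search on an explicit Tensor-Train, and note that it can miss the maximum by an exponential factor. Selecting prefixes by linear independence goes back to TT-cross [24]. Our pruning score is a variant of the ridge leverage score [25].

**Relation to TT-FSI.** From [5] we take the idea of placing the structure in the operator, and the construction of MPOs from counters. TT-FSI is exact and reads the whole game. Our algorithms are randomized and approximate.

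## 4 Method: TT-Beam

### 4.1 Overview

**Theorem 1 (Sparse MPO–vector product).** *Let $M$ be an MPO of TT-rank at most $r$ whose rows have Euclidean norm at most 1, and let $w$ be accessible. Let $\varepsilon,\delta\in(0,\frac12)$ and $K\ge1$, and put*
$$\tau=\frac{\varepsilon^2}{16r}.$$
*Suppose that at most $K$ entries of $u=Mw$ exceed $\tau$ in absolute value. Then, with probability at least $1-\delta$, Algorithm 1 returns $\tilde u$ with*
$$\|u-\tilde u\|_\infty\le\varepsilon .$$
*It uses $O(dK^2\tau^{-6}\log(d/\delta))$ samples and queries, and time $\mathrm{poly}(d,r,K,1/\varepsilon,\log(1/\delta))$.*

*If $\|M\|_{\rm op}\le1$, the hypothesis holds for every accessible $w$ with $K=\tau^{-2}$.*

The row normalization ensures that one *given* entry can be estimated from $O(\varepsilon^{-2})$ samples. The theorem says that finding the large entries is only polynomially harder. The input may have exponential TT-rank, and $\|u\|_2$ may be exponentially large.

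**Roadmap.** We attach a Gram matrix to a beam (§4.2), use it for pruning (§4.3), and derive two general consequences (§4.4). We then treat FSI (§4.5) and its complexity (§4.6). Proofs are in Appendices A and B.

### 4.2 The Gram Matrix of a Beam

Cut the strings after position $k$, writing $\sigma=\alpha\beta$ and $x=yz$. Reshape $w$ into the matrix $W[y,z]=w(yz)$. Row $\alpha\beta$ of $M$ reshapes to a product $L^0_\alpha R^0_\beta$, where
$$L^0_\alpha[y,:]=\prod_{i\le k}G^{(i)}[\sigma_i,x_i],\qquad R^0_\beta[:,z]=\prod_{i>k}G^{(i)}[\sigma_i,x_i].$$

Let $\mathcal A$ be a set of $b$ prefixes of length $k$. We normalize the factors relative to $\mathcal A$:
$$C=\frac1b\sum_{\alpha\in\mathcal A}(L^0_\alpha)^\top L^0_\alpha,\qquad L_\alpha=L^0_\alpha(C^+)^{1/2},\qquad R_\beta=C^{1/2}R^0_\beta .$$
Here $C^+$ is the pseudoinverse. Put $X_\alpha=L_\alpha^\top W$, and let $\Gamma$ be the $b\times b$ Gram matrix $\Gamma_{\alpha\alpha'}=\langle X_\alpha,X_{\alpha'}\rangle$.

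**Lemma 2 (Normalization).** *For every $\alpha\in\mathcal A$ and every suffix $\beta$, we have $u_{\alpha\beta}=\langle X_\alpha,R_\beta\rangle$ and $\|R_\beta\|_F\le1$. Moreover $\sum_{\alpha}\|L_\alpha\|_F^2\le br$.*

Thus one normalization bounds all suffixes at once. The next lemma turns low rank of the operator into low effective dimension of the beam.

**Lemma 3 (Spectral decay).** *The eigenvalues $\gamma_i$ of $\Gamma$ satisfy $\sum_i\min(\gamma_i,\lambda)\le2r\sqrt{b\lambda}$ for every $\lambda>0$.*

The matrices $X_\alpha$ can be exponentially large, but we never form them.

**Lemma 4 (Estimation).** *With $O(b^2\tau^{-2}\log(2/\delta))$ samples and queries, and in polynomial time, one can compute a symmetric $\tilde\Gamma$ such that $\Gamma\preceq\tilde\Gamma\preceq\Gamma+r\tau I$ with probability at least $1-\delta$.*

### 4.3 The Pruned Sweep

> **Algorithm 1: TT-Beam**
>
> **Input:** the cores of $M$, access to $w$, and $K,\varepsilon,\delta$.
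>
> 1. Let $b$ be the least power of two with $b\ge K/\tau^2$, and put $\lambda=2b\tau^2$. Let $\mathcal A$ contain only the empty string.
> 2. For $k=1,\dots,d$, replace each $\alpha\in\mathcal A$ by $\alpha0$ and $\alpha1$. If now $|\mathcal A|=b$:
>    - compute $\tilde\Gamma$ by Lemma 4, with failure probability $\delta/(2d)$;
>    - form $F$ by replacing each eigenvalue $\tilde\gamma$ of $\tilde\Gamma$ with $\min(\tilde\gamma,\lambda)$;
>    - keep the $b/2$ prefixes with the largest $F_{\alpha\alpha}$.
> 3. Estimate $u_\sigma$ within $\varepsilon$ for each $\sigma\in\mathcal A$, and return these estimates.

**Lemma 5 (Safe pruning).** *Assume the hypotheses of Theorem 1 and $\Gamma\preceq\tilde\Gamma\preceq\Gamma+r\tau I$. If the prefix $\alpha$ is discarded, then $|u_{\alpha\beta}|\le\varepsilon$ for every suffix $\beta$.*

Errors do not accumulate along the sweep, because every step works with the original $M$ and $w$.

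### 4.4 General Indices and Orthogonal Operators

A linear index that commutes with relabeling of the features has the form
$$I_S(v)=\sum_Tc(|S|,|T|,|S\cap T|)\,v(T).$$
This includes the Shapley, Shapley–Taylor and Banzhaf interaction indices, and every least squares index with size-dependent weights.

Fix a positive distribution $\mu(T)$ depending only on $|T|$. Choose scales $\rho_s>0$ with
$$\rho_s^2\ge\sum_Tc(s,|T|,|S\cap T|)^2/\mu(T).$$
The right side is the worst-case second moment of the importance sampling estimator of one score.

**Corollary 6 (All symmetric indices).** *Let $v$ be bounded. Suppose that at most $K$ sets $S$ have $|I_S(v)|>\rho_{|S|}\,\varepsilon^2/(16(d+1)^3)$. Then all scores can be computed within $\varepsilon\rho_{|S|}$, with probability $1-\delta$, in time $\mathrm{poly}(d,K,1/\varepsilon,\log(1/\delta))$.*

When the operator is flat and orthogonal, plain queries suffice and the input needs no pointwise bound.

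**Corollary 7 (Sparse recovery).** *Let $M$ be an orthogonal MPO of TT-rank at most $r$ with $|M_{\sigma,x}|\le C_02^{-d/2}$. Given query access to any $w$ with $\|w\|_2\le1$, and positive integers $K$ and $n$, one can compute a $K$-sparse $\tilde u$ such that, with probability $1-\delta$,*
$$\|Mw-\tilde u\|_2\le33\min_{u'\ K\text{-sparse}}\|Mw-u'\|_2+2^{-n}.$$
*The time is $\mathrm{poly}(d,r,C_0,K,n,\log(1/\delta))$.*

### 4.5 FSI Is Always Sparse

We first merge the two terms of (2) into one integral. With $\mathrm B$ the Beta function, define
$$\Psi(p)=\frac{1}{(\ell-s)!\,\mathrm B(s,\ell)}\cdot\frac1p\,\frac{\mathrm d^{\ell-s}}{\mathrm dp^{\ell-s}}\big[p^\ell q^{\ell-1}\big],\qquad N_s^2=\frac{\binom\ell s}{\mathrm B(s,\ell)}=s\binom\ell s\binom{\ell+s-1}{s}.$$
Note that $N_s^2\le\ell\,8^\ell$.

**Lemma 8 (Kernel).** *We have $E_S(v)=\int_0^1\Psi(p)D_S(p)\,dp$. Also $\int_0^1\Psi Q\,dp=Q(0)$ for every polynomial $Q$ of degree at most $\ell-s$. Finally, $\Psi=(pq)^{s-1}P$ for a polynomial $P$ of degree at most $\ell-s$ with $P(0)=N_s^2$.*

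For $\ell=1$ this is Owen's formula [26]. For $s=\ell$ it is the Beta integral of [4].

From now on put $\rho_s=2\pi\ell N_s$. Let $\nu$ be the arcsine law $dp/(\pi\sqrt{pq})$, and set
$$\mu=\int\mu_p\,d\nu(p),\qquad \mathcal P(S)=\int\hat v_p(S)^2\,d\nu(p).$$

**Lemma 9 (Bessel inequality).** *Every game satisfies $E_S(v)^2\le\rho_s^2\,\mathcal P(S)$. Hence*
$$\sum_{1\le|S|\le\ell}\big(E_S(v)/\rho_{|S|}\big)^2\le\mathbb E_\mu v^2 .$$

The normalized FSI operator therefore has norm at most 1. Corollary 6 now computes all scores of any bounded game within $\varepsilon\rho_s$ in time $\mathrm{poly}(d,1/\varepsilon)$, at every order. The next lemma compares $\rho_s$ with the true range of the scores.

**Lemma 10 (Range).** *For $1\le s\le\ell\le d$,*
$$\Lambda_s\le\rho_s\le107\,\ell^4e^{5\ell^2/d}\,\Lambda_s .$$

### 4.6 Complexity Analysis

Lemma 9 also permits a cheaper sweep for FSI. It bounds the squared scores by the measure $\mathcal P$, whose prefix masses can be estimated as in [7, 16]. We prune with these masses and skip absent features by bisection.

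**Theorem 11 (FSI without enumeration).** *Let $v$ be any bounded game, let $1\le\ell\le d$, and let $\varepsilon,\delta\in(0,\frac12)$. With probability at least $1-\delta$, all FSI scores can be computed within $\varepsilon\rho_{|S|}$ using*
$$O\!\Big(\frac{\ell\log(2d)}{\varepsilon^6}\log\frac{\ell\log(2d)}{\varepsilon\delta}\Big)$$
*queries and $O(d)$ operations per query. In particular, up to logarithmic factors:*

*(a) absolute error $\eta\in(0,1)$ takes time $2^{O(\ell)}\eta^{-6}\,d$;*

*(b) error $\varepsilon\Lambda_{|S|}$ takes time $(\ell/\varepsilon)^{O(1)}e^{30\ell^2/d}\,d$.*

**Table 1.** Cost of all scores up to order $\ell$. The last three rows assume small constant accuracy and omit logarithmic factors. The last row requires $\ell^2\ge400\,d\ln d$.

| Method | Error | Time |
|---|---|---|
| TT-FSI [5] | none | $O(\ell^2d^32^d)$ |
| Per-score sampling [11, 12] | statistical | $\Omega\big(\binom d\ell\big)$ |
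| Theorem 11(a) | absolute | $2^{O(\ell)}\,d$ |
| Theorem 11(b) | fraction of range | $\ell^{O(1)}e^{O(\ell^2/d)}\,d$ |
| Any algorithm (Theorem 12) | fraction of range | $e^{\Omega(\ell^2/d)}$ |

## 5 Lower Bounds

**Absolute Error.** The factor $2^{O(\ell)}$ is necessary. Fix $S$ with $|S|=\ell$, and let $v(T)=\mathbf 1[T\cap S=T_0]$ for a hidden uniform $T_0\subseteq S$. By (2), $|E_S(v)|=1$. Each query finds $T_0$ with probability $2^{-\ell}$, so distinguishing $v$ from the zero game takes $\Omega(2^\ell)$ queries.

**Error Relative to the Range.** The factor $e^{O(\ell^2/d)}$ is also necessary.

**Theorem 12.** *Let $d\ge2$, $\ell\le d$ and $\ell^2\ge400\,d\ln d$. Suppose that a randomized algorithm computes all FSI scores of every bounded game within $\Lambda_{|S|}/5$, with probability at least $2/3$. Then in the worst case it makes at least $\frac13\exp(\ell^2/(50d))$ queries.*

The bound does not come from the size of the output. The proof shows that even detecting one large score is this hard. At such orders the faithful surrogate nearly interpolates the game on small coalitions, and a large score can hide among them.

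Theorems 11(b) and 12 give the threshold stated in the abstract. For fixed $\varepsilon\le1/5$, **error $\varepsilon\Lambda_s$ is achievable in time polynomial in $d$ if and only if $\ell=O(\sqrt{d\log d})$.**

**The Sparsity Threshold.** Theorem 1 counts entries above a level of order $1/r$. A polynomial dependence on $r$ is unavoidable, already for rational cores in the usual bit model.

**Proposition 13.** *Fix $0<c<1/2$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm achieves the conclusion of Theorem 1 with $\tau$ replaced by $r^{-c}$, even for $K=1$ and $\varepsilon=\delta=1/3$.*

Both results are proved in Appendix C.

## 6 Conclusion

Low TT-rank of an operator suffices to find the large entries of its output in polynomial time, whenever that output is approximately sparse. For FSI, sparsity holds for every bounded game. Neither the $2^d$ coalitions nor the $\binom d\ell$ scores need to be enumerated. The exponential cost that remains is $2^{\Theta(\ell)}$ at constant absolute error, and $e^{\Theta(\ell^2/d)}$ at a constant fraction of the range.

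**Limitations and Future Work.** The results are theoretical. The polynomial exponents are large, and we have not run experiments or analyzed finite precision. For a general index, sparsity is a hypothesis. The best power of $r$ in $1/\tau$ lies between $1/2$ and $1$, and the constants multiplying $\ell^2/d$ in our two bounds are far apart.

## Appendix A: Proofs for General Operators

**Proof of Lemma 2.** The row space of each $L^0_\alpha$ with $\alpha\in\mathcal A$ lies in the range of $C$. Hence $L_\alpha R_\beta=L^0_\alpha R^0_\beta$, and
$$u_{\alpha\beta}=\langle L_\alpha R_\beta,W\rangle=\langle R_\beta,X_\alpha\rangle.$$
Next,
$$\|R_\beta\|_F^2=\operatorname{tr}\big((R^0_\beta)^\top CR^0_\beta\big)=\frac1b\sum_\alpha\|L^0_\alpha R^0_\beta\|_F^2\le1,$$
because each term is the squared norm of a row of $M$. Finally, $\sum_\alpha\|L_\alpha\|_F^2=b\operatorname{tr}(C^+C)\le br$. ∎

**Proof of Lemma 3.** Order the $\gamma_i$ decreasingly, and put $j=\lfloor\sqrt{b/\lambda}\rfloor$. Write $W=W_j+W'$, where $W_j$ is the rank-$j$ truncated SVD. Since $\|W\|_F\le1$, we have $\|W'\|_{\rm op}^2\le1/(j+1)$.

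Each matrix $L_\alpha^\top W_j$ has at most $r$ rows, all in the row space of $W_j$. These matrices therefore lie in a common subspace of dimension at most $rj$. By the Eckart–Young theorem and Lemma 2,
$$\sum_{i>rj}\gamma_i\le\sum_\alpha\|L_\alpha^\top W'\|_F^2\le\frac{br}{j+1}.$$
Thus $\sum_i\min(\gamma_i,\lambda)\le rj\lambda+br/(j+1)\le2r\sqrt{b\lambda}$. ∎

**Proof of Lemma 4.** Let $\mathbf L(y)$ be the matrix whose row $\alpha$ is $L_\alpha[y,:]$. Put $Z=\sum_y\|\mathbf L(y)\|_F^2\le br$. If $Z=0$ then $\Gamma=0$, so assume $Z>0$. We have
$$\Gamma=\sum_{y,y',z}w(yz)\,w(y'z)\,\mathbf L(y)\mathbf L(y')^\top .$$

Draw $yz\sim\mu$. Independently, draw $y'$ with probability $\pi(y')=\|\mathbf L(y')\|_F^2/Z$. Set
$$Y=\frac{w(yz)\,w(y'z)}{\mu(yz)\,\pi(y')}\,\mathbf L(y)\mathbf L(y')^\top .$$
Terms of probability zero contribute nothing to $\Gamma$, so $\mathbb EY=\Gamma$. Using $w(yz)^2\le\mu(yz)$,
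$$\mathbb E\|Y\|_F^2\le Z\sum_{y,y',z}w(y'z)^2\,\|\mathbf L(y)\|_F^2\le Z^2\le b^2r^2 .$$
Median-of-means and symmetrization give $\hat\Gamma$ with $\|\hat\Gamma-\Gamma\|_F\le r\tau/2$, within the stated budget. Take $\tilde\Gamma=\hat\Gamma+(r\tau/2)I$.

It remains to check the time. Starting from $A=1$, the recursion
$$A\mapsto\sum_{y_i}G^{(i)}[\alpha_i,y_i]^\top A\,G^{(i)}[\alpha_i,y_i],\qquad i=1,\dots,k,$$
computes $(L^0_\alpha)^\top L^0_\alpha$, and hence $C$. Each $\mathbf L(y)$ is then obtained by multiplying cores.

To sample from $\pi$, choose $\alpha$ with probability $\|L_\alpha\|_F^2/Z$, and then draw the bits of $y'$ in order. The required marginals come from the backward recursion $A\mapsto\sum_{y_i}G^{(i)}[\alpha_i,y_i]\,A\,G^{(i)}[\alpha_i,y_i]^\top$, started at $C^+$. ∎

**Proof of Lemma 5.** The matrix $F$ is positive semidefinite. By monotonicity of eigenvalues and Lemma 3,
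$$\operatorname{tr}F\le2r\sqrt{b\lambda}+br\tau\le4br\tau .$$
The $b/2$ retained diagonal entries are all at least $F_{\alpha\alpha}$. Hence $F_{\alpha\alpha}\le8r\tau$.

Fix a suffix $\beta$, and put $\xi=(u_{\alpha'\beta})_{\alpha'\in\mathcal A}$. We bound $\xi$ in two ways. By Lemma 2, every $g\in\mathbb R^{\mathcal A}$ satisfies
$$\langle g,\xi\rangle^2=\Big\langle\sum_{\alpha'}g_{\alpha'}X_{\alpha'},R_\beta\Big\rangle^2\le g^\top\Gamma g\le g^\top\tilde\Gamma g .$$
Also, $\xi$ consists of $b$ distinct entries of $u$, each at most 1 in absolute value. The sparsity hypothesis gives
$$\|\xi\|_2^2\le K+b\tau^2\le\lambda .$$

Write the coordinate vector of $\alpha$ as $g+g'$. Here $g$ lies in the eigenspaces of $\tilde\Gamma$ with eigenvalue at most $\lambda$, and $g'$ lies in the others. Then
$$u_{\alpha\beta}^2\le2\langle g,\xi\rangle^2+2\langle g',\xi\rangle^2\le2g^\top\tilde\Gamma g+2\lambda\|g'\|_2^2=2F_{\alpha\alpha}\le16r\tau=\varepsilon^2 .\qquad∎$$

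**Proof of Theorem 1.** Use fresh samples at every step. With probability at least $1-\delta/2$, all calls to Lemma 4 succeed. By Lemma 5, every $\sigma$ outside the final beam then has $|u_\sigma|\le\varepsilon$.

For $x\sim\mu$, the vector $\big(M_{\sigma,x}w(x)/\mu(x)\big)_{\sigma\in\mathcal A}$ has mean $(u_\sigma)_{\sigma\in\mathcal A}$ and second moment at most $b$. So Step 3 succeeds with probability $1-\delta/2$ using $O(b\varepsilon^{-2}\log(1/\delta))$ samples. Since $b\le2K/\tau^2$, the resource bounds follow.

If $\|M\|_{\rm op}\le1$, then $\|u\|_2\le1$, so at most $\tau^{-2}$ entries exceed $\tau$. ∎

**Proof of Corollary 6.** Put $w=\sqrt\mu\,v$ and
$$M_{S,T}=\frac{c(|S|,|T|,|S\cap T|)}{\rho_{|S|}\sqrt{\mu(T)}} .$$
The rows have norm at most 1, and $(Mw)_S=I_S(v)/\rho_{|S|}$. As in [5], let the bond store the running values of the cardinalities and let the last core apply the weight. Three counters give TT-rank at most $(d+1)^3$. Apply Theorem 1. ∎

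**Proof of Corollary 7.** We first approximate $Mf$ entrywise for any queryable $f$ with $\|f\|_2\le1$. Given $\eta\in(0,\frac12)$, put $\theta=C_0/\eta$. Obtain $\bar f$ from $f$ by zeroing the entries larger than $\theta2^{-d/2}$ in absolute value. Then
$$\|M(f-\bar f)\|_\infty\le C_02^{-d/2}\|f-\bar f\|_1\le C_0/\theta=\eta .$$
The vector $\bar f/\theta$ is accessible under the uniform distribution. Theorem 1 with accuracy $\eta/\theta$ therefore approximates $Mf$ within $2\eta$.

We now iterate on residuals, as is usual in sparse recovery. Let $u=Mw$, let $u^*$ be its best $K$-sparse approximation, and put $t=\|u-u^*\|_2$. Start from $u_0=0$. For $i=0,\dots,n-1$, put $B=2^{-i}$ and do the following.

1. Run the procedure above on $(w-M^\top u_i)/(2B)$ with failure probability $\delta/n$, and rescale. This vector is queryable because $u_i$ is sparse. Choose $\eta$ so that the result $z$ satisfies $\|z-(u-u_i)\|_\infty\le B/(8\sqrt{2K})$ whenever $\|u-u_i\|_2\le2B$.
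2. Let $u'$ keep the $K$ entries of $u_i+z$ of largest magnitude.
3. Set $u_{i+1}=u'$ if $\|u'-u_i\|_2\le3B/2$, and $u_{i+1}=u_i$ otherwise.

Suppose that $\|u^*-u_i\|_2\le B$ and $t\le B/8$. Let $\Omega$ be the union of the supports of $u^*$ and $u'$. Since $u'$ is a best $K$-sparse approximation of $(u_i+z)_\Omega$,
$$\|u^*-u'\|_2\le2\|u^*-(u_i+z)_\Omega\|_2\le2(t+B/8)\le B/2 .$$
In particular the update is accepted.

Thus $\|u^*-u_i\|_2\le2^{-i}$ holds up to and including the first $i$ with $2^{-i}<8t$. If there is no such $i<n$, the final error is at most $t+2^{-n}$. Otherwise the remaining updates move the iterate by at most $3\cdot2^{-i}$ in total. The final error is then at most $t+4\cdot2^{-i}\le33t$. ∎

## Appendix B: Proofs for FSI

In Appendices B and C, $n=\ell-s$, and $(c)_i=c(c+1)\cdots(c+i-1)$.

**Proof of Lemma 8.** Leibniz's rule gives $\Psi=(pq)^{s-1}P$, where
$$P(p)=\frac1{\mathrm B(s,\ell)}\sum_{i=0}^n(-1)^i\binom{\ell}{n-i}\binom{\ell-1}{i}p^iq^{n-i}.$$
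In particular $P(0)=N_s^2$.

For an integer $j\ge0$, integrate $\int\Psi p^j\,dp$ by parts $n$ times. The boundary terms are $O(p^{j+s})$ at 0 and $O(q^s)$ at 1, so they vanish. This gives
$$\int_0^1\Psi(p)\,p^j\,dp=\frac{\mathrm B(s+j,\ell)}{\mathrm B(s,\ell)}\prod_{i=1}^n\Big(1-\frac ji\Big).$$
The value is 1 for $j=0$ and 0 for $1\le j\le n$, which proves $\int\Psi Q=Q(0)$. For $t=s+j>\ell$ the value is
$$(-1)^n\frac{(\ell+s-1)!\,(t-1)!\,(t-s-1)!}{(s-1)!\,n!\,(t+\ell-1)!\,(t-\ell-1)!}.$$
This is the coefficient of $a(v,T)$ in (2) when $|T|=t$. Summing over $T\supseteq S$ gives $E_S=\int\Psi D_S$. ∎

**Proof of Lemma 9.** Put $H=(pq)^{(s-1)/2}P$. By (1) and Lemma 8,
$$E_S(v)=\pi\int H(p)\,\hat v_p(S)\,d\nu(p).\tag{3}$$
The function $H^2=\Psi P$ is a nonnegative polynomial of degree at most $2\ell-2$. By Lemma 8, its integral over $[0,1]$ is $P(0)=N_s^2$.

Expansion in Legendre polynomials shows that a polynomial $Q$ of degree at most $D$ satisfies $\|Q\|_\infty\le(D+1)\|Q\|_2$ on $[0,1]$. Since $\|Q\|_2^2\le\|Q\|_\infty\|Q\|_1$, it follows that $\|Q\|_\infty\le(D+1)^2\|Q\|_1$. Taking $Q=H^2$ gives $|H|\le2\ell N_s$, that is,
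$$\pi|H|\le\rho_s.\tag{4}$$

Cauchy–Schwarz in (3) now gives $E_S^2\le\rho_s^2\mathcal P(S)$. Parseval's identity for each $\mu_p$ gives $\sum_S\mathcal P(S)=\mathbb E_\mu v^2$. ∎

**Proof of Lemma 10.** Lemma 9 gives $\Lambda_s\le\rho_s$. For the other inequality it suffices to prove
$$N_s\le17\,\ell^3e^{5\ell^2/d}\Lambda_s.\tag{5}$$
The game $\mathbf 1[S\subseteq T]$ shows that $\Lambda_s\ge1$. If $d<3\ell$, then (5) follows from $N_s^2\le\ell\,8^\ell$. So assume $d\ge3\ell$, and put $h=\lfloor n/2\rfloor$.

*A test game.* Let $U$ be a set of $2c$ features disjoint from $S$, and take
$$v(T)=(-1)^{|S\setminus T|}\,\mathbf 1[\,|T\cap U|=c\,].$$
By (1), $D_S(p)=2^s\binom{2c}c(pq)^c$. Hence
$$E_S(v)=\frac{2^sJ(c)}{2c+1},\qquad J(c)=\mathbb E_{p\sim\mathrm{Beta}(c+1,c+1)}\Psi(p).$$

*A product formula for $J$.* By Lemma 8, there are coefficients $g_i$ with
$$\tfrac12\big(\Psi(p)+\Psi(q)\big)=\sum_{i=s-1}^{s-1+h}g_i\,(4pq)^i,\qquad \sum_ig_i=\Psi(\tfrac12).$$
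Under $\mathrm{Beta}(c+1,c+1)$, the mean of $(4pq)^i$ is $(c+1)_i/(c+\frac32)_i$. So $J(c)\,(c+\frac32)_{s-1+h}$ is a polynomial in $c$ of degree at most $s-1+h$. Its coefficient in that degree is $\Psi(\frac12)$, and it is divisible by $(c+1)_{s-1}$. It also vanishes at $c=1,\dots,h$, because there $\int\Psi\,(pq)^c\,dp=0$ by Lemma 8. These roots determine it:
$$J(c)=\Psi(\tfrac12)\prod_{i=1}^{s-1}\frac{c+i}{c+i+\frac12}\ \prod_{i=1}^h\frac{c-i}{c+s-\frac12+i}.$$

Choose $c=\min(\ell^2,\lfloor d/3\rfloor)$. Then $c\ge\ell$ and $2c\le d-s$. The first product is at least $(c+1)/(c+s)\ge\frac12$. Each factor of the second has reciprocal at most $1+2\ell/c$, so that product is at least $e^{-\ell^2/c}\ge e^{-1-5\ell^2/d}$. Since $2c+1\le3\ell^2$ and $6e<17$,
$$\Lambda_s\ge\frac{2^s|\Psi(\frac12)|}{17\,\ell^2}\,e^{-5\ell^2/d}.\tag{6}$$

*The central value.* With $p=\frac12+y$, we have $p^\ell q^{\ell-1}=2^{1-2\ell}(1-4y^2)^{\ell-1}(1+2y)$. Reading off the coefficient of $y^n$ gives
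$$2^s|\Psi(\tfrac12)|=\frac{2^{2-\ell}}{\mathrm B(s,\ell)}\binom{\ell-1}h .$$
With $h'=\ell-1-h$, it follows that
$$\frac{4^s\,\Psi(\frac12)^2}{N_s^2}=4^{2-\ell}\,\frac s\ell\cdot\frac{n!}{(h!)^2}\cdot\frac{(\ell+s-1)!}{(h'!)^2}.$$
The pair $(n,\ell+s-1)$ equals either $(2h,2h'+1)$ or $(2h+1,2h')$. For $0\le a<\ell$ we have $(2a+1)!/(a!)^2\ge4^a$ and $(2a)!/(a!)^2\ge4^a/(2\ell)$. The ratio is therefore at least $2s/\ell^2$. Thus $2^s|\Psi(\frac12)|\ge N_s/\ell$, and (6) gives (5). ∎

**Proof of Theorem 11.** By Lemma 9, a score with $\mathcal P(S)<\varepsilon^2$ may be reported as zero. We find all the other sets.

*Prefix masses.* For $A\subseteq[j]$, put $\Phi(A,j)=\sum_{S:\,S\cap[j]=A}\mathcal P(S)$. Draw $p\sim\nu$ and $x\sim\mu_p$. Obtain $x'$ by resampling the first $j$ coordinates of $x$ with the same bias, and set
$$Y=v(x)\,v(x')\,\phi^p_A(x)\,\phi^p_A(x').$$
Parseval's identity in the last $d-j$ coordinates gives $\mathbb EY=\Phi(A,j)$. Given $p$, the two factors $\phi_A^p$ are independent, so $\mathbb EY^2\le1$.

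*The search tree.* For $A\subseteq[i]$ and $i<j$, let the node $(A,i,j)$ be the family of sets $S$ with $S\cap[i]=A$ and $S\cap(i,j]\ne\emptyset$. Its $\mathcal P$-mass is $\Phi(A,i)-\Phi(A,j)$. The root is $(\emptyset,0,d)$.

- If $j>i+1$, the children are $(A,i,k)$ and $(A,k,j)$, where $k=\lfloor(i+j)/2\rfloor$. They partition the family.
- If $j=i+1$, the node *reports* $A\cup\{j\}$. It has the single child $(A\cup\{j\},j,d)$, provided that $|A|+1<\ell$ and $j<d$.

The tree has at most $D=\ell(\lceil\log_2d\rceil+1)$ levels. Nodes on one level are disjoint families. Every $S$ with $1\le|S|\le\ell$ belongs to each family on the path to the node that reports it.

*Pruning.* Explore the tree level by level. Estimate each visited mass within $\varepsilon^2/4$, and keep the node if the estimate is at least $3\varepsilon^2/4$. If the estimates are accurate, every kept node has mass at least $\varepsilon^2/2$. The total mass is at most 1, so at most $2/\varepsilon^2$ nodes survive per level. We abort if more do.

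With accurate estimates, every $S$ with $1\le|S|\le\ell$ and $\mathcal P(S)\ge\varepsilon^2$ is reported by a kept node. We visit $O(D/\varepsilon^2)$ nodes. By a union bound, $O(\varepsilon^{-4}\log(D/(\varepsilon\delta)))$ queries per node make all estimates accurate with probability $1-\delta/2$.

*Final estimates.* By (3) and (4), the variable $\pi H(p)\,v(x)\,\phi^p_S(x)$ has mean $E_S(v)$ and second moment at most $\rho_s^2$. Estimating every reported score within $\varepsilon\rho_s$ fits in the same budget. Each sample takes $O(d)$ operations.

For (a), take $\varepsilon=\eta/\max_s\rho_s$ and use $\rho_s=2^{O(\ell)}$. For (b), replace $\varepsilon$ by $\varepsilon/(107\ell^4e^{5\ell^2/d})$ and use Lemma 10. ∎

## Appendix C: Proofs of the Lower Bounds

Put $m=d-s$ and $\kappa_k=\binom mk\int_0^1\Psi(p)\,p^kq^{m-k}\,dp$. By (1) and Lemma 8,
$$E_S(v)=\sum_{k=0}^m\frac{\kappa_k}{\binom mk}\sum_{T\subseteq[d]\setminus S,\ |T|=k}\Delta_Sv(T).\tag{7}$$
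For a polynomial $Q$ of degree at most $n$, the function $p\mapsto\mathbb EQ(\mathrm{Bin}(m,p))$ is a polynomial of degree at most $n$ with value $Q(0)$ at $p=0$. So Lemma 8 gives
$$\sum_{k=0}^m\kappa_kQ(k)=Q(0).\tag{8}$$

The next lemma shows that at high order almost all the weight in (7) sits at $k=0$. It uses a polynomial that equals 1 at 0 and is exponentially small on $\{1,\dots,m\}$. Such polynomials are known from small-error approximation of OR [27]. We construct one in order to have explicit constants.

**Lemma 14 (Concentration at the boundary).** *Let $\bar\theta=\exp\big(-(n+1)^2/(2d)\big)$, and suppose that $\bar\theta\le\frac12$. Then $\sum_{k\ge1}|\kappa_k|\le(d/s)^s\sqrt{2\bar\theta}$.*

**Proof.** Let $\omega_k=\binom mk\mathrm B(s+k,s+m-k)/\mathrm B(s,s)$ be the beta-binomial probabilities. They satisfy
$$\omega_0=\prod_{i=0}^{s-1}\frac{s+i}{d+i}\ge(s/d)^s .$$
The mean of $p^j$ under $\mathrm{Beta}(s+k,s+m-k)$ is $(s+k)_j/(2s+m)_j$, a polynomial of degree $j$ in $k$. Since $\Psi=(pq)^{s-1}P$, it follows that $\kappa_k=\omega_kV(k)$ for a polynomial $V$ of degree at most $n$. By (8), $\sum_k\omega_kV(k)^2=V(0)$. Hence $0\le V(0)\le1/\omega_0$.

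*An auxiliary polynomial.* Let $\Psi'$ be the kernel for set size 1 and order $n+1$. Define $\kappa'_k$ from $\Psi'$ with the same $m$. For set size 1 the beta-binomial law is uniform, so $\kappa'_k$ is itself a polynomial in $k$ of degree at most $n$. Then (8) gives $\sum_k(\kappa'_k)^2=\kappa'_0$.

Expanding $\Psi'$ in powers of $q$ shows that $\theta:=1-\kappa_0'=1-\int\Psi'q^m\,dp$ is a rational function of $m$. It has denominator $(m+1)_{n+1}$ and a monic numerator of degree $n+1$. By Lemma 8 it vanishes at $m=0,\dots,n$. Therefore
$$\theta=\prod_{i=0}^n\frac{m-i}{m+1+i}=\prod_{i=0}^n\Big(1-\frac{n+1}{m+1+i}\Big)\le\bar\theta ,$$
where we used $n\le m$ and $m+n+1\le2d$. The polynomial $Q(k)=\kappa'_k/\kappa'_0$ has $Q(0)=1$ and
$$\sum_{k\ge1}Q(k)^2=\frac{\theta}{1-\theta}\le2\bar\theta .$$

*The bound.* Put $\Sigma^2=\sum_{k\ge1}\omega_kV(k)^2$. Apply (8) to $V-V(0)Q$, which vanishes at 0, and then use Cauchy–Schwarz:
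$$\Sigma^2=V(0)\sum_{k\ge1}\omega_kV(k)Q(k)\le V(0)\,\Sigma\,\sqrt{2\bar\theta}.$$
Thus $\sum_{k\ge1}|\kappa_k|\le\Sigma\le\sqrt{2\bar\theta}/\omega_0$. ∎

**Proof of Theorem 12.** Put $\chi=\ell^2/d$, so that $277<400\ln d\le\chi\le\ell$.

*Choice of the size.* Let $s$ be the largest integer in $[1,\ell/3]$ with $(d/s)^s\le e^{\chi/20}$. The value 1 qualifies. The value $\lfloor\ell/3\rfloor$ does not, since it gives at least $3^{\ell/6}>e^{\chi/20}$. So $s+1$ lies in the interval and fails the inequality. As $(d/(s+1))^{s+1}\le d\,(d/s)^s$, we obtain
$$(d/s)^s\ge e^{\chi/20}/d\ge e^{\chi/25}.\tag{9}$$

Since $n\ge2\ell/3$, we have $\bar\theta\le e^{-\chi/8}$. Lemma 14 gives
$$\sum_{k\ge1}|\kappa_k|\le\sqrt2\,e^{\chi/20-\chi/16}<\tfrac1{10}.$$
By (8), $\sum_k\kappa_k=1$, so $\kappa_0\ge\frac9{10}$. By (7), $\Lambda_s\le2^s\sum_k|\kappa_k|\le\frac{10}9\,2^s\kappa_0$.

*The hard games.* For $|S|=s$, define
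$$v_S(T)=(-1)^{s-|T|}\,\mathbf 1[\,T\subseteq S,\ |T|\ge s/2\,].$$
Only the term $k=0$ contributes to (7), and $\Delta_Sv_S(\emptyset)\ge2^{s-1}$. Hence $E_S(v_S)\ge2^{s-1}\kappa_0\ge0.45\,\Lambda_s$.

Consider the event that the output has an entry of size $s$ exceeding $\Lambda_s/5$. It has probability at most $1/3$ on the zero game, and at least $2/3$ on each $v_S$.

Choose $S$ uniformly, and run the algorithm on both games with the same random choices. The runs agree unless the run on the zero game queries some $T\subseteq S$ with $|T|\ge s/2$. The queries of that run are independent of $S$. Each has this property with probability at most $(s/d)^{s/2}$. The number of queries is therefore at least $\frac13(d/s)^{s/2}$, which is at least $\frac13e^{\chi/50}$ by (9). ∎

**Proof of Proposition 13.** By [28], $\mathrm{NP}=\mathrm{RP}$ if a randomized polynomial-time algorithm decides satisfiability of circuits promised to have at most one satisfying assignment. Take such a circuit of NAND gates.

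For each gate $z=\mathrm{NAND}(x,y)$, introduce a new bit $t$ and the equation $x+y+2z-t=2$. This equation determines $z$ correctly and $t$ uniquely. Add an equation setting the output to 1. We obtain $m$ linear equations in a bit string $\sigma$, with at most one solution. Their residuals $e_1(\sigma),\dots,e_m(\sigma)$ are integers in $[-3,3]$.

Choose a prime $p\ge(5m)^{1/(1-2c)}$ of polynomial size. Let $u_\sigma$ be the fraction of $\zeta\in\mathbb F_p$ with $\sum_ie_i(\sigma)\zeta^{i-1}=0$. Then $u_\sigma=1$ at a solution. Elsewhere the polynomial is nonzero modulo $p$, so
$$u_\sigma\le m/p\le\tfrac15\,p^{-2c}.$$

For fixed $\zeta$, the sum is affine in $\sigma$. A bond that stores $\zeta$ and the running sum therefore represents $u$ with TT-rank at most $r=p^2$. Put $M_{\sigma,x}=u_\sigma\mathbf 1[x=0]$ and $w(x)=\mu(x)=\mathbf 1[x=0]$. The rows of $M$ have norm at most 1, $Mw=u$, and at most one entry of $u$ exceeds $r^{-c}$.

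An approximation of $u$ within $1/3$ has an entry of at least $2/3$ exactly when the circuit is satisfiable. ∎
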